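# A One-Variable Proof of the Bounds for Regret-Matching Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the bounds of Greenwald, Li, and Marks [2006] on the Φ-regret of regret-matching algorithms with polynomial ($p>1$) and exponential link functions. The hypotheses and constants are unchanged. The standard analysis expands a nonlinear potential of the regret vector to second order and then takes expectations. We take the expectation first. Each round is then described by a function of one real variable, which satisfies a first-order differential inequality, and integrating this inequality gives all of the bounds at once. The proof needs no Hessian, Taylor expansion, or smoothness inequality for norms, and it applies to non-differentiable link functions. It also bounds higher moments of the regret.

## 1 Introduction

In this paper, we simplify the analysis of regret-matching algorithms for online decision problems (ODPs). An agent in an ODP chooses one action per round before seeing that round's rewards. Its regret with respect to a transformation $\phi$ of the actions is the additional reward it would have collected by applying $\phi$ to each of its choices. A regret-matching algorithm tracks these regrets for all $\phi$ in a set Φ, converts them to weights through a link function $f$, and plays so that the weighted regret of the next round is nonpositive in expectation.

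The main result of Greenwald, Li, and Marks [2006] bounds the expected maximal regret of every such algorithm, for polynomial links with $p\ge2$, polynomial links with $1<p\le2$, and exponential links (their Theorems 11, 13, and 15). For each case they choose a potential $G$ and prove an inequality $G(x+y)\le G(x)+g(x)\cdot y+\gamma(y)$ for all vectors $x$ and $y$. These "Gordon triples" contain the difficulty: verifying them takes two Hessian computations and two case analyses. D'Orazio et al. [2019] reuse the same triples to study approximate regret matching.

The shortest earlier argument that we know is due to Cesa-Bianchi and Lugosi [2003, 2006]. They expand a potential $\Psi(\sum_iF(x_i))$ to second order, discard one term by the concavity of $\Psi$, and bound the other, using Hölder's inequality in the polynomial case. To yield the full result, their argument needs two supplements. First, the potential $\|x^+\|_p^2$ is not twice differentiable everywhere, so its singular points require a case analysis or a perturbation and a limit. Second, $F''$ is unbounded when $1<p<2$, so that range requires a separate proof. The polynomial bound of Cesa-Bianchi and Lugosi can also be recovered through a reduction to follow-the-regularized-leader algorithms [Kwon, 2026], which brings in the analysis of those algorithms.

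We keep the functions $F$ and $\Psi$ and the Hölder step of Cesa-Bianchi and Lugosi, but change the order of operations. For a single sampled action, the linear term $f(x)\cdot y$ can have either sign. It must therefore be carried through the nonlinear function $\Psi$, and the second-order expansion serves that purpose. In expectation, however, the linear term is nonpositive. If we average the plain sum $\sum_iF(x_i)$ first, we can drop this term before $\Psi$ appears. A first-order differential inequality remains, and $\Psi$ arises by separating its variables. One calculation (Theorem 3) then covers all three cases, and each bound follows by substituting three constants.

## 2 Regret Analysis

### 2.1 Online Decision Problem

We work in the model of Greenwald et al. [2006]. Let $A$ be a finite set of actions, and let $\Delta(A)$ be the set of distributions on $A$. A *reward schedule* is a sequence of functions $r_t:A\to[0,1]$. In round $t$, a learning algorithm chooses $q_t\in\Delta(A)$ as a function of the *history*, which consists of the earlier actions and reward functions. An action $a_t$ is drawn from $q_t$, and then $r_t$ is revealed.

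For a given schedule, the first $t$ rounds have finitely many outcomes. Every expectation below is therefore a finite sum.

### 2.2 Transformations and Regret

Fix a nonempty finite set Φ of *action transformations* $\phi:A\to\Delta(A)$. Write $\delta_a$ for the point mass at $a$, and put

$$m=|\Phi|,\qquad \mu=\max_{a\in A}\,\bigl|\{\phi\in\Phi:\phi(a)\ne\delta_a\}\bigr|.$$

The number $\mu$ is called the *maximal activation* of Φ.

The *$\phi$-regret* of an action $a$ under a reward function $r$ is $\rho^\phi(r,a)=\mathbb E_{a'\sim\phi(a)}[r(a')]-r(a)$. It lies in $[-1,1]$ and vanishes when $\phi(a)=\delta_a$. Hence

$$|\rho^\phi(r,a)|\le1\qquad\text{and}\qquad\sum_{\phi\in\Phi}|\rho^\phi(r,a)|\le\mu. \tag{1}$$

The *cumulative $\phi$-regret* is $R_t^\phi=\sum_{k=1}^t\rho^\phi(r_k,a_k)$, with $R^\phi_0=0$. We write $\rho^\Phi$ and $R_t^\Phi$ for the corresponding vectors in $\mathbb R^\Phi$.

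## 3 Regret Matching

The following definition is from Greenwald et al. [2006]. It descends from conditions of Blackwell [1956] and Hart and Mas-Colell [2001].

**Definition 1 (Regret Matching)** *Given a link function $f:\mathbb R^\Phi\to\mathbb R^\Phi_+$, a learning algorithm is an* $(f,\Phi)$-regret-matching algorithm *if, in every round $t$ and after every history, its choice $q_t$ satisfies*

$$f(R^\Phi_{t-1})\cdot\mathbb E_{a\sim q_t}\bigl[\rho^\Phi(r,a)\bigr]\le0\quad\text{for all } r:A\to[0,1]. \tag{2}$$

The *polynomial* link is $f_\phi(x)=(x_\phi^+)^{p-1}$, where $p>1$ and $u^+=\max\{u,0\}$. The *exponential* link is $f_\phi(x)=e^{\eta x_\phi}$, where $\eta>0$. Our analysis uses nothing about the algorithm except (2).

## 4 General Bounding Theorem

The idea of following an expected power along one increment and applying Hölder's inequality comes from Rio's [2009] moment inequality for martingales; see also Dedecker and Merlevède [2014, Theorem 2.2]. Rio starts from Taylor's formula and solves a second-order integral inequality. In a related argument, Ricard and Xu [2016] differentiate a squared norm twice along a segment. Here we differentiate once and separate variables, as in Bihari [1956]. None of these results is assumed.

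Throughout, $z^0=1$ for all $z\ge0$.

**Definition 2 (Type)** *Let $c>0$, $\alpha>0$, and $0\le\theta\le1$. A convex, continuously differentiable function $F:\mathbb R\to[0,\infty)$ has* type $(c,\alpha,\theta)$ *if*

$$|F'(u+d)-F'(u)|\le c\,|d|^\alpha\int_0^1F(u+\tau d)^\theta\,d\tau\quad\text{for all }u,d\in\mathbb R. \tag{3}$$

*When $\theta=1$, we also require $F>0$.*

Let $\Psi(z)=z^{1-\theta}/(1-\theta)$ if $\theta<1$, and let $\Psi(z)=\ln z$ if $\theta=1$. In either case $\Psi$ is continuous and increasing, with $\Psi'(z)=z^{-\theta}$ for $z>0$.

**Theorem 3** *Let $F$ have type $(c,\alpha,\theta)$, and let $f$ be a link function with $f_\phi(x)=\kappa F'(x_\phi)$ for a constant $\kappa>0$. Given an $(f,\Phi)$-regret-matching algorithm and a reward schedule, put $S_t=\mathbb E\sum_{\phi\in\Phi}F(R_t^\phi)$. Then for all $t\ge0$,*

$$\Psi(S_t)\le\Psi(S_0)+\frac{c\,\mu^{1-\theta}}{1+\alpha}\,t. \tag{4}$$

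**Proof** For a random vector $w\in\mathbb R^\Phi$, write $\langle w\rangle=\mathbb E\sum_\phi w_\phi$. Products and functions of vectors are taken coordinatewise. Fix $t\ge1$, let $x=R^\Phi_{t-1}$ and $y=\rho^\Phi(r_t,a_t)$, and define

$$h(s)=\langle F(x+sy)\rangle,\qquad 0\le s\le1.$$

Then $h$ is convex, $h(0)=S_{t-1}$, $h(1)=S_t$, and $h'(s)=\langle yF'(x+sy)\rangle$. Now,

$$\begin{aligned}
h'(s)&\le\bigl\langle y\,\bigl(F'(x+sy)-F'(x)\bigr)\bigr\rangle &&(5)\\
&\le c\,s^\alpha\int_0^1\bigl\langle|y|^{1-\theta}F(x+\tau sy)^\theta\bigr\rangle\,d\tau &&(6)\\
&\le c\,s^\alpha\mu^{1-\theta}\int_0^1h(\tau s)^\theta\,d\tau &&(7)\\
&\le c\,s^\alpha\mu^{1-\theta}\max\{h(0),h(s)\}^\theta. &&(8)
\end{aligned}$$

Line (5) holds because $\langle yF'(x)\rangle\le0$, which is (2) with $r=r_t$, averaged over histories. Line (6) uses (3) and $|y|^{1+\alpha}\le|y|^{1-\theta}$, valid by (1). Line (7) is Hölder's inequality $\langle v^{1-\theta}w^\theta\rangle\le\langle v\rangle^{1-\theta}\langle w\rangle^\theta$ for $v,w\ge0$, together with $\langle|y|\rangle\le\mu$ from (1). Line (8) uses the convexity of $h$.

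Let $s_0$ be the largest $s\in[0,1]$ with $h(s)\le h(0)$. For $s_0<s\le1$ we have $h(s)>h(0)\ge0$, so we may divide (8) by $h(s)^\theta$:

$$\frac{d}{ds}\Psi(h(s))\le c\,\mu^{1-\theta}s^\alpha. \tag{9}$$

Integrating from $s_0$ to $1$ and using $h(s_0)\le h(0)$ gives $\Psi(S_t)\le\Psi(S_{t-1})+c\mu^{1-\theta}/(1+\alpha)$. Summing over rounds proves (4). ■

## 5 Bounds for Specific Link Functions

We now apply Theorem 3 to $F(u)=(u^+)^p$ and $F(u)=e^{\eta u}$, using two observations. First, if $F''=cF^\theta$, then (3) holds with equality for $\alpha=1$, by the fundamental theorem of calculus. Second, since $F$ is convex and nonnegative, Jensen's inequality gives

$$F\Bigl(\mathbb E\max_{\phi\in\Phi}R_t^\phi\Bigr)\le\mathbb E\,F\Bigl(\max_{\phi\in\Phi}R_t^\phi\Bigr)\le S_t. \tag{10}$$

### 5.1 Polynomial Link Functions

Let $F(u)=(u^+)^p$. Then $S_0=0$, and (10) gives $\mathbb E\max_\phi R_t^\phi\le S_t^{1/p}$.

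**Theorem 4** *Let $f$ be the polynomial link with $2\le p<\infty$. For every $(f,\Phi)$-regret-matching algorithm, every reward schedule, and every $t\ge1$,*

$$\mathbb E\Bigl[\max_{\phi\in\Phi}\frac1tR_t^\phi\Bigr]\le\sqrt{\frac{p-1}{t}}\;\mu^{1/p}. \tag{11}$$

**Proof** The function $F$ has type $(p(p-1),\,1,\,1-2/p)$. For $p>2$ this holds because $F''=p(p-1)F^{1-2/p}$, and for $p=2$ because $F'(u)=2u^+$ is $2$-Lipschitz. Theorem 3 gives $\frac p2S_t^{2/p}\le\frac{p(p-1)}2\mu^{2/p}\,t$. Thus $S_t^{1/p}\le\sqrt{(p-1)t}\,\mu^{1/p}$, and we divide by $t$. ■

**Theorem 5** *Let $f$ be the polynomial link with $1<p\le2$. For every $(f,\Phi)$-regret-matching algorithm, every reward schedule, and every $t\ge1$,*

$$\mathbb E\Bigl[\max_{\phi\in\Phi}\frac1tR_t^\phi\Bigr]\le t^{\frac1p-1}\,\mu^{1/p}. \tag{12}$$

**Proof** Since $z^{p-1}$ is increasing and subadditive on $[0,\infty)$, we have $|F'(u+d)-F'(u)|\le p|d|^{p-1}$. So $F$ has type $(p,\,p-1,\,0)$, and Theorem 3 gives $S_t\le\mu t$. Take $p$th roots and divide by $t$. ■

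### 5.2 Exponential Link Functions

**Theorem 6** *Let $f$ be the exponential link with $\eta>0$. For every $(f,\Phi)$-regret-matching algorithm, every reward schedule, and every $t\ge1$,*

$$\mathbb E\Bigl[\max_{\phi\in\Phi}\frac1tR_t^\phi\Bigr]\le\frac{\ln m}{\eta t}+\frac\eta2. \tag{13}$$

**Proof** The function $F(u)=e^{\eta u}$ satisfies $F''=\eta^2F$, so it has type $(\eta^2,1,1)$. Also $S_0=m$. By (10) and Theorem 3,

$$\eta\,\mathbb E\max_\phi R_t^\phi\le\ln S_t\le\ln m+\frac{\eta^2t}{2}.$$

Divide by $\eta t$. ■

### 5.3 Summary of Bounds

| $F(u)$ | Condition | Type $(c,\alpha,\theta)$ | Bound on $S_t$ | Bound on $\mathbb E[\max_\phi\frac1tR_t^\phi]$ |
|---|---|---|---|---|
| $(u^+)^p$ | $p\ge2$ | $(p(p-1),\,1,\,1-\frac2p)$ | $\mu\,((p-1)t)^{p/2}$ | $\sqrt{\frac{p-1}t}\,\mu^{1/p}$ |
| $(u^+)^p$ | $1<p\le2$ | $(p,\,p-1,\,0)$ | $\mu t$ | $t^{\frac1p-1}\mu^{1/p}$ |
| $e^{\eta u}$ | $\eta>0$ | $(\eta^2,\,1,\,1)$ | $m\,e^{\eta^2t/2}$ | $\frac{\ln m}{\eta t}+\frac\eta2$ |

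Table 1: The three instances of Theorem 3.

Theorems 4, 5, and 6 are Theorems 11, 13, and 15 of Greenwald et al. [2006]. In particular, they retain the dependence on $\mu$, which equals $|A|-1$ for both external and internal regret.

The fourth column of Table 1 says more than the original proofs do. For $p>2$, those proofs bound $\mathbb E\|(R_t^\Phi)^+\|_p^2$, and we obtain the same bound for $(\mathbb E\|(R_t^\Phi)^+\|_p^p)^{2/p}$. For the exponential link, they bound $\mathbb E\ln\sum_\phi e^{\eta R_t^\phi}$, and we obtain the same bound for $\ln\mathbb E\sum_\phi e^{\eta R_t^\phi}$. In each case the second quantity is at least the first, by Jensen's inequality. Markov's inequality turns each entry of that column into a tail bound:

$$P\Bigl(\max_{\phi\in\Phi}R_t^\phi\ge\lambda\Bigr)\le\frac{S_t}{F(\lambda)}\quad\text{for all }\lambda>0. \tag{14}$$

## 6 Future Work

Theorem 3 applies to other link functions. With $\theta=0$, for example, it covers every nondecreasing Hölder-continuous scalar link that vanishes on the negative axis, whether or not it is differentiable. It does require the link to act coordinatewise, which Gordon triples do not, and it would be useful to have a form of (3) for links that couple the coordinates. Also, the proof uses only the properties (1) of a regret vector. The entries of such a vector lie in a common interval of length one, and this additional fact may lead to smaller constants.
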